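# A Short Proof of the Mistake Bound for ROMMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Li and Long that the Relaxed Online Maximum Margin Algorithm (ROMMA) satisfies the perceptron mistake bound. Apart from a two-line fact about convex sets, the proof is the expansion of a single square: the squared distance from a feasible weight vector to the result of one perceptron step. The hypotheses and the constant are those of the original theorem. The same square handles the ideal maximum-margin algorithm and aggressive ROMMA.

**Keywords:** Online Learning, Mistake Bounds, Large Margin Classifiers, Perceptrons.

## 1. Introduction

The perceptron algorithm and ROMMA [10] respond to a mistake in different ways. The first adds the signed instance to its weight vector, while the second solves a quadratic program with two constraints. Yet they have the same guarantee. If the instances have length at most $R$, and a weight vector $u$ classifies them with functional margin at least 1, then there are at most $R^2\|u\|^2$ mistakes. This was proved for the perceptron algorithm by Block [2] and Novikoff [11], and for ROMMA by Li and Long [10, Theorem 3].

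Li and Long locate the solution of the quadratic program. They show in two lemmas that both constraints are tight, bound the length of the step by a distance to a hyperplane, and use the Pythagorean theorem to turn that length into progress. Their argument can be pruned, but the pruned version still has to bound the step and then convert that bound into progress.

Here we neither locate the solution nor measure the step. We compare an arbitrary feasible vector with the vector that a perceptron step would have produced. The fact that their squared distance is nonnegative already gives the required progress.

Section 2 defines the algorithms and contains all the proofs, which rely on no result of [10]. Section 3 credits earlier ideas and compares the proof with the shortest earlier argument known to us. Section 4 concludes.

## 2. Analysis of the mistakes

### 2.1. The algorithms

In trial $t$ an algorithm holds a weight vector $w_t\in\mathbf R^n$, receives an instance $x_t\in\mathbf R^n$, predicts $\operatorname{sign}(w_t\cdot x_t)$, and is told the label $y_t\in\{-1,+1\}$. Put $z_t=y_tx_t$. As in [10], a prediction of 0 counts as wrong, so trial $t$ is a mistake exactly when $w_t\cdot z_t\le0$. Define

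$$
H(w)=\{v: v\cdot w\ge\|w\|^2\},\qquad N_t=\{v: v\cdot z_t\ge1\}.
$$

Li and Long call $H(w_t)$ the *old constraint* and $N_t$ the *new constraint*.

Each algorithm below keeps a feasible set $F_t$, starting from $F_1=\mathbf R^n$, and takes $w_t$ to be the shortest element of $F_t$.

**The ideal online maximum margin algorithm.** After every trial, $F_{t+1}=F_t\cap N_t$.

**ROMMA.** After a mistake, $F_{t+1}=H(w_t)\cap N_t$. After any other trial, $F_{t+1}=F_t$.

**Aggressive ROMMA.** If $w_t\cdot z_t<1$, then $F_{t+1}=H(w_t)\cap N_t$. Otherwise $F_{t+1}=F_t$.

The first two updates of ROMMA are described separately in [10]. They agree with the rule above, because $w_1=0$ gives $H(w_1)=\mathbf R^n$, and $w_2=z_1/\|z_1\|^2$ gives $H(w_2)=N_1$.

Each $F_t$ is closed and convex, so it has a unique shortest element provided that it is nonempty. Nonemptiness is part of what we prove. Everything below also holds in an arbitrary inner product space, and hence with kernels. Shortest elements still exist there, because $F_t$ is defined by finitely many linear constraints, and projecting onto the span of their normals preserves the constraints without increasing length.

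### 2.2. Bounding the number of mistakes

We will show that the feasible set always contains the target vector, and that every mistake moves this set further from the origin. We start with a standard fact.

LEMMA 1. *If $w$ is the shortest element of a convex set $F$, then $F\subseteq H(w)$.*

**Proof:** For $v\in F$, the function $\lambda\mapsto\|w+\lambda(v-w)\|^2$ on $[0,1]$ is smallest at 0. Its derivative there, $2(v\cdot w-\|w\|^2)$, is therefore nonnegative. □

The main theorem is next.

THEOREM 2 ([10, Theorem 3]). *Let $(x_1,y_1),\dots,(x_\ell,y_\ell)\in\mathbf R^n\times\{-1,+1\}$ and $R=\max_t\|x_t\|$, and suppose that $u$ satisfies $y_t(u\cdot x_t)\ge1$ for every $t$. Then ROMMA makes at most $R^2\|u\|^2$ mistakes on this sequence.*

**Proof:** Let $\eta=1/R^2$. We show by induction on $t$ that, if $m$ mistakes precede trial $t$, then

$$
u\in F_t,\qquad\text{and}\qquad \|v\|^2\ge m\eta\ \text{ for all } v\in F_t. \tag{1}
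$$

The theorem is the case $t=\ell+1$, $v=u$.

Statement (1) is clear for $t=1$, and only a mistake changes $F_t$ or $m$. So let trial $t$ be a mistake, and write $w=w_t$ and $z=z_t$. By Lemma 1 and the hypothesis on $u$, we have $u\in H(w)\cap N_t=F_{t+1}$. Every $v\in H(w)\cap N_t$ satisfies

$$
\begin{aligned}
0&\le\|v-(w+\eta z)\|^2\\
&=\|v\|^2+\|w\|^2-2\underbrace{v\cdot w}_{\ge\|w\|^2}-2\eta\underbrace{v\cdot z}_{\ge1}+2\eta\underbrace{w\cdot z}_{\le0}+\underbrace{\eta^2\|z\|^2}_{\le\eta}\\
&\le\|v\|^2-\|w\|^2-\eta .
\end{aligned}\tag{2}
$$

Since $w\in F_t$, it follows that $\|v\|^2\ge\|w\|^2+\eta\ge(m+1)\eta$. □

The rest of this section recovers the other guarantees in Section 2 of [10].

COROLLARY 3 ([10, Corollary 4]). *Under the hypotheses of Theorem 2, the ideal online maximum margin algorithm makes at most $R^2\|u\|^2$ mistakes.*

**Proof:** We check (1) for this algorithm. Every $F_t$ contains $u$ by definition. A correct trial preserves the lower bound, because $F_{t+1}\subseteq F_t$. After a mistake, Lemma 1 gives $F_{t+1}\subseteq H(w_t)\cap N_t$, so (2) raises the lower bound by $\eta$. □

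For aggressive ROMMA we only need to change the size of the perceptron step. Let $\epsilon_t=\max\{0,\,1-w_t\cdot z_t\}$.

THEOREM 4 (cf. [10, Theorem 5]). *Under the hypotheses of Theorem 2, aggressive ROMMA has $u\in F_t$ for all $t$, and*

$$
\sum_{t=1}^{\ell}\epsilon_t^2\le R^2\|u\|^2 .
$$

*In particular, for each $\delta>0$, at most $R^2\|u\|^2/\delta^2$ trials have $y_t(w_t\cdot x_t)\le1-\delta$.*

**Proof:** Lemma 1 keeps $u$ in $F_t$ as before. If $\epsilon_t=0$, then $F_{t+1}=F_t$. Otherwise $w_t\cdot z_t=1-\epsilon_t$, and we expand the square in (2) with $\eta=\epsilon_t/R^2$. For every $v\in F_{t+1}$, this gives

$$
0\le\|v\|^2-\|w_t\|^2-2\eta+2\eta(1-\epsilon_t)+\eta^2R^2=\|v\|^2-\|w_t\|^2-\epsilon_t^2/R^2 .
$$

By induction, every $v\in F_{t+1}$ has $\|v\|^2\ge\sum_{s\le t}\epsilon_s^2/R^2$. Take $t=\ell$ and $v=u$. □

Finally, *Funnel ROMMA* [10] runs aggressive ROMMA indefinitely on a fixed finite sample. In trial $t$ it presents an example $(x_i,y_i)$ for which $y_i(w_t\cdot x_i)$ is smallest. Its convergence follows by a rearrangement of Li and Long's argument.

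THEOREM 5 ([10, Theorem 6]). *Given a linearly separable finite sample, let $u$ be the shortest vector with $y_i(u\cdot x_i)\ge1$ for all $i$. Then the weight vectors of Funnel ROMMA converge to $u$.*

**Proof:** Theorem 4 applies to every initial segment of the run, so $\epsilon_t\to0$. Once $\epsilon_t<1$, the choice of example ensures that $w_t/(1-\epsilon_t)$ satisfies all the sample constraints, and hence $\|w_t\|\ge(1-\epsilon_t)\|u\|$. Since $u\in F_t\subseteq H(w_t)$,

$$
\|u-w_t\|^2\le\|u\|^2-\|w_t\|^2\le2\epsilon_t\|u\|^2,
$$

which tends to 0. □

## 3. Related work

The algorithms, their guarantees, and the use of squared length to measure progress are due to Li and Long [10]. Lemma 1 is the usual optimality condition for projection onto a convex set, and they state it without proof. The summed bound in Theorem 4 is implicit in their analysis, and has the form proved for the passive-aggressive algorithm by Crammer et al. [6].

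Expanding the squared distance from a separating vector to a perceptron update is the method of Ridgway's proof of perceptron convergence [12]. It is presented by Block and Levin [3], and was recently extended by Bauschke and Tung [1]. There the distance is followed through the entire run. In (2) it is used for one step that the algorithm need not take, and only its nonnegativity matters.

Inequality (2) can also be read as weak duality for minimizing $\frac12\|v\|^2$, with multipliers 1 and $\eta$ on the old and new constraints. The general principle of deriving mistake bounds from increases in a dual objective was developed by Shalev-Shwartz and Singer [13]. Bshouty and Haddad-Zaknoon [4] also relate ROMMA to perceptron steps. They optimize a cosine bound over the step size and recover aggressive ROMMA by a case analysis. Related algorithms with a bias term and other norms are analyzed in [8, 9].

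### 3.1. Comparison with the shortest earlier argument

The printed proof of Theorem 3 of [10] is not the shortest earlier one. Li and Long remark that their second lemma can be avoided, and their proof for aggressive ROMMA does avoid it. Their first lemma can be removed as well. What remains is the standard estimate for Haugazeau's projection method [7] (see [5, Section 4.3]), whose update specializes to that of ROMMA. This is the shortest earlier argument we know, and it has four parts:

- **(a)** The vector $u$ stays feasible, by Lemma 1.
- **(b)** Expanding a square and using the old constraint gives $\|w_{t+1}\|^2\ge\|w_t\|^2+\|w_{t+1}-w_t\|^2$.
- **(c)** On a mistake, the Cauchy–Schwarz inequality gives $1\le(w_{t+1}-w_t)\cdot z_t\le R\|w_{t+1}-w_t\|$. This is squared and substituted into (b).
- **(d)** Minimality gives $\|w_{\ell+1}\|\le\|u\|$, which caps the total progress.

The proof of Theorem 2 keeps (a), which is also what shows that ROMMA is well defined. It expands one square, as (b) does, but centers it at $w_t+\eta z_t$ instead of $w_t$. That choice makes (c) unnecessary, so there is no step length, distance formula or appeal to Cauchy–Schwarz. Part (d) disappears because (1) concerns every feasible vector, including $u$.

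The saving over this pruned argument is naturally smaller than the saving over the printed proof. Both obtain the same progress per mistake, and our contribution is to obtain it in one estimate.

## 4. Conclusion

The mistake bound for ROMMA follows from the optimality condition for a shortest vector and the nonnegativity of one square. The old constraint, the new constraint, the mistake and the bound on the instances each control one term of that square. The lemmas of Li and Long on tight constraints remain useful for deriving the closed form of the update, but none of the guarantees above requires them.
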